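# THE COST OF THE TAIL GUARANTEE IN DISTRIBUTED DATABASE FREQUENCY SUMMARIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A lower bound is given for deterministic linear sketches that recover every coordinate of every $x\in\mathbb R^n$ to within $\epsilon\|x_{tail(k)}\|_1$. For $k=\lceil\epsilon^{-2}\rceil$, it is known that $O(\epsilon^{-2}\log n)$ rows suffice. For this $k$, and all $\epsilon\le1/2$ with $k\le\sqrt n$, it is shown that $\Omega(\epsilon^{-2}\log n/(\log\log n)^2)$ rows are necessary, whatever the matrix and the decoder. For polynomially small $\epsilon$, the previous lower bound was $\Omega(\epsilon^{-2})$. In that range, sketches with $O(\epsilon^{-2}\log n/\log\log n)$ rows are shown to exist, so the optimum is determined up to one factor of $\log\log n$.

## References Cited

1. D. P. Woodruff, "Fast Distributed Database Frequency Summarization," U.S. Patent 9,218,389 B2, 2015.
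2. J. Nelson, H. L. Nguyen, D. P. Woodruff, "On Deterministic Sketching and Streaming for Sparse Recovery and Norm Estimation," arXiv:1206.5725.
3. N. Alon, "Perturbed Identity Matrices Have High Rank: Proof and Applications," Combin. Probab. Comput. 18, 2009.
4. K. Do Ba, P. Indyk, E. Price, D. P. Woodruff, "Lower Bounds for Sparse Recovery," SODA 2010.
5. S. Foucart, A. Pajor, H. Rauhut, T. Ullrich, "The Gelfand Widths of $\ell_p$-Balls for $0<p\le1$," arXiv:1002.0672.
6. A. Cohen, W. Dahmen, R. DeVore, "Compressed Sensing and Best $k$-Term Approximation," J. Amer. Math. Soc. 22, 2009.
7. C. Villani, *Topics in Optimal Transportation*, AMS, 2003.
8. K. Marton, "A Simple Proof of the Blowing-Up Lemma," IEEE Trans. Inform. Theory 32, 1986.
9. S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford, 2013.
10. L. Ambrosio, N. Gigli, G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, Birkhäuser, 2005.
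11. D. Serre, "Divergence-Free Positive Symmetric Tensors and Fluid Dynamics," Ann. Inst. H. Poincaré C 35, 2018.
12. M. Ledoux, I. Nourdin, G. Peccati, "Stein's Method, Logarithmic Sobolev and Transport Inequalities," Geom. Funct. Anal. 25, 2015.
13. R. Baraniuk, M. Davenport, R. DeVore, M. Wakin, "A Simple Proof of the Restricted Isometry Property for Random Matrices," Constr. Approx. 28, 2008.

## BACKGROUND

This paper concerns linear summaries of frequency vectors, and in particular how short such a summary can be.

A few items often account for most of a data set. An error proportional to the total count is then of little use, and one asks for an error that ignores the $k$ most frequent items. The sketch of [1, 2] ignores $\epsilon^{-2}$ items while keeping $O(\epsilon^{-2}\log n)$ rows. When $\epsilon$ is polynomially small, however, a sketch that ignores no items needs only $O(\epsilon^{-2})$ rows [2]. The lower bounds in [2, 3] leave open whether that many rows could also support the tail guarantee.

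## SUMMARY

It is shown that they cannot: the tail guarantee costs almost the whole factor $\log n$. From any matrix with too few rows, a kernel vector is constructed that has one large coordinate and very little mass outside $k$ further coordinates. The construction samples columns from a distribution that minimizes a determinant, and is analyzed by optimal transport. A complementary construction shows that the whole factor $\log n$ is not always needed.

## DETAILED DESCRIPTION

Let $0<\epsilon\le1/2$, and let $k\ge1$ and $n\ge16k$ be integers. The vector $x_{tail(k)}$ is obtained from $x$ by zeroing its $k$ entries of largest magnitude. A matrix $A\in\mathbb R^{m\times n}$ and an arbitrary map $\mathrm{Out}$ form a *solution* if

$$\|\mathrm{Out}(Ax)-x\|_\infty\le\epsilon\|x_{tail(k)}\|_1\qquad\text{for all }x\in\mathbb R^n .$$

Let $m^*=m^*(n,k,\epsilon)$ be the least number of rows of a solution. Logarithms are natural, and

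$$\ell=\log(n/k),\qquad\lambda=\log\big((2+\epsilon^2k)\,\ell\big).$$

Note that $\lambda\ge\log\ell\ge1$. Theorem 7 shows that, for an absolute constant $c>0$ and all these parameters,

$$m^*\ge c\,k\Big(1+\frac{\ell}{\lambda\log\ell}\Big).$$

Theorem 8 shows that if $k\ge\epsilon^{-2}$ and $n\le k^b$ for a constant $b$, then

$$m^*=O\Big(k\Big(1+\frac{\ell}{\lambda}\Big)\Big).$$

### I. Application of the Bounds

In the system of [1], each router holds a vector of packet counts and sends its product with a common matrix $A$ to a central server. The server forms a linear combination of these messages, obtains $Ax$ for the corresponding combination $x$ of the databases, and estimates the entries of $x$. Since later inputs may depend on earlier answers, one matrix must work for all $x$.

Each router sends $m$ numbers. A lower bound on $m^*$ therefore limits every system of this form, including systems with unlimited precision and computing time.

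### II. Example Results

Theorem 2 of [1] gives $m^*=O(k\log(n/k)+\epsilon^{-2}\log n)$ when $k$ and $\epsilon^{-2}$ are below $n^{1/2-\alpha}$, for a constant $\alpha>0$. Its Corollary 3 is the case $k=\epsilon^{-2}$.

The closest earlier lower bound is $\Omega(k\log(n/k)/\log k+\epsilon^{-2}+\epsilon^{-1}\log n)$, from [2, Theorem 8]. Alon's rank bound [3], which applies to point query by linear programming duality, gives $\Omega(\epsilon^{-2}\log n/\log(1/\epsilon))$. The $\Omega(k\log(n/k))$ bounds of [4, 5] concern $\ell_1/\ell_1$ recovery with a constant approximation factor. A solution in the present sense yields only the factor $O(1+\epsilon k)$, so at $k=\epsilon^{-2}$ those packing arguments also lose $\log(1/\epsilon)$.

For $k=\lceil\epsilon^{-2}\rceil\le\sqrt n$, the bounds on $\epsilon^2m^*$ compare as follows, up to constants.

| | Earlier | Here |
|---|---|---|
| Lower bound | $\log n/\log(1/\epsilon)$ | $\log n/(\log\log n)^2$ |
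| Lower bound, $\epsilon=n^{-\Theta(1)}$ | $1$ | $\log n/(\log\log n)^2$ |
| Upper bound, $\epsilon=n^{-\Theta(1)}$ | $\log n$ | $\log n/\log\log n$ |

The new lower bound is the stronger one once $\log(1/\epsilon)$ exceeds a constant multiple of $(\log\log n)^2$. It shows that the row count in Corollary 3 of [1] can be improved by at most a factor $O((\log\log n)^2)$, throughout the range of that corollary.

### III. Construction of the Hard Inputs

Columns of $A$ are denoted $A_j$. The first step is the usual passage to the kernel, as in [6].

**Lemma 1:** If $(A,\mathrm{Out})$ is a solution, then

$$\|v\|_\infty\le\epsilon\|v_{tail(2k)}\|_1\qquad\text{for all }v\in\ker A,\tag{1}$$

and $m\ge\max\{2k,\tfrac12\log n\}$. Conversely, a matrix satisfying (1) with $\epsilon/2$ in place of $\epsilon$ is part of a solution.

**Proof:** Let $v\in\ker A$. The inputs $v-v_{tail(k)}$ and $-v_{tail(k)}$ have the same sketch. The first must be recovered exactly, and the guarantee for the second is then (1). In particular, any $2k$ columns are independent, so $m\ge2k$.

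Give the column space the norm $\|a\|=\min\{\|z\|_1:Az=a\}$. If $A_i-A_j=Az$ with $i\ne j$ and $\|z\|_1\le1/2$, then $e_i-e_j-z$ violates (1). Hence the balls of radius $1/4$ around the columns are disjoint. They lie in a ball of radius $5/4$, so $n\le5^m$.

For the converse, output a vector $x'$ that minimizes $\|x'_{tail(k)}\|_1$ subject to $Ax'=Ax$. Then $\|(x-x')_{tail(2k)}\|_1\le2\|x_{tail(k)}\|_1$. ∎

Linear algebra always supplies a kernel vector with one entry equal to $1$ and $\ell_1$ norm $O(\sqrt m)$, provided $n\ge 2m$. The task is to move nearly all of its mass onto $k$ coordinates while keeping that entry. Lemmas 2–5 build a random sparse vector whose sketch, with very little added noise, has a nearly flat density at small scales. Lemma 6 uses this flatness to exchange a dense vector for a sparse one.

Write $h$ for differential entropy, $I(\cdot\,;\cdot)$ for mutual information, and $D(\cdot\|\cdot)$ for relative entropy. Let $W_2^2(Z,V)$ be the minimum of $\mathbb E\|Z-V\|_2^2$ over couplings of $Z$ and $V$. Two published results are used.

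**Brenier–McCann theorem** [7, Theorems 2.12 and 4.8]. Let $Z,V$ have positive densities $p_Z,p_V$ on $\mathbb R^m$ and finite second moments. There is a convex $\varphi:\mathbb R^m\to\mathbb R$ such that $\nabla\varphi(Z)$ has the law of $V$ and $\mathbb E\|Z-\nabla\varphi(Z)\|_2^2=W_2^2(Z,V)$. At almost every $z$, the function $\varphi$ has a second-order expansion with Hessian $H(z)$, and $p_Z(z)=p_V(\nabla\varphi(z))\det H(z)$.

**Marton's inequality** [8], [9, Theorem 8.2]. Let $\pi$ be a product probability measure on $\mathbb R^d$, and let $\rho$ be any probability measure on $\mathbb R^d$. They have a coupling in which the expected number of unequal coordinates is at most $\sqrt{d\,D(\rho\|\pi)/2}$.

The first idea is to sample columns from a distribution whose covariance cannot shrink much under conditioning. For Lemmas 2–5, assume $AA^T=n\,\mathrm{Id}$. Fix an integer $q\ge1$ and a real $w\ge5$, and put

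$$r=q/8,\qquad\gamma^2=1/(e^w-1).$$

**Lemma 2:** There is a probability distribution $\nu$ on $[n]$ such that the matrices

$$M=\gamma^2\mathrm{Id}+\sum_j\nu_jA_jA_j^T,\qquad B=M^{-1/2}A,\qquad N=\gamma^2M^{-1}$$

have the following properties.

(a) $N+\sum_j\nu_jB_jB_j^T=\mathrm{Id}$, and $-\log\det N\le mw$.

(b) $\nu_j\le e^{2mw/r}/n$ for every $j$.

(c) If $J\sim\nu$ and $Z$ is any random vector defined jointly with $J$, then

$$-\mathbb E\log\det\big(N+\mathbb E[B_JB_J^T\mid Z]\big)\le r\,I(J;Z).$$

**Proof:** Let $\mu$ be uniform on $[n]$, and let $\nu$ minimize the continuous function

$$\Phi(\nu)=\log\det\Big(\mathrm{Id}+\gamma^{-2}\sum_j\nu_jA_jA_j^T\Big)+r\,D(\nu\|\mu).$$

Both terms are nonnegative, and $\Phi(\mu)=mw$. Each is therefore at most $mw$ at the minimizer. The first term equals $-\log\det N$, and the identity in (a) follows from the definitions.

The minimizer has full support, because $t\log t$ has derivative $-\infty$ at $0$ while the first term is smooth. By the Lagrange condition, $\|B_j\|_2^2+r\log(n\nu_j)$ does not depend on $j$. Its $\nu$-average is at most $m+mw\le2mw$. This gives (b).

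Let $\nu^Z$ be the conditional law of $J$ given $Z$. Then $\mathbb E\,D(\nu^Z\|\mu)=D(\nu\|\mu)+I(J;Z)$. Thus the inequality $\mathbb E\,\Phi(\nu^Z)\ge\Phi(\nu)$ is exactly (c). ∎

Define a *batch* to be the random vector

$$Y=\frac1{\sqrt q}\sum_{a=1}^q\zeta_aB_{J_a}+\gamma M^{-1/2}G,$$

where $J_a\sim\nu$, the $\zeta_a$ are standard normal, $G$ is standard normal in $\mathbb R^m$, and all are independent. Given $T=(J_1,\dots,J_q)$, the batch is a centered Gaussian with covariance

$$C_T=N+\frac1q\sum_aB_{J_a}B_{J_a}^T .$$

By Lemma 2(a), $\mathbb E\|Y\|_2^2=m$.

Let $\mathcal G$ be the class of random vectors in $\mathbb R^m$ whose laws are finite mixtures of centered nondegenerate Gaussians. They have positive densities, finite second moments and finite entropy. For $Z\in\mathcal G$ and a batch $Y$ generated independently of $Z$, put

$$Z_s=Z+\sqrt s\,Y,\qquad\Delta(s)=h(Z_s)-h(Z)\qquad(s\ge0).$$

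Then $Z_s\in\mathcal G$, and $\Delta$ is nonnegative and continuous.

The next lemma says that adding a batch behaves almost like heat flow. Without the term $\Delta(s)/8$, it is the evolution variational inequality of the heat equation [10]. The matrix $\tau$ in the proof plays the role of a Stein kernel [12]. Pairing such a matrix with a Brenier map follows the proof of Serre's determinant inequality [11].

**Lemma 3:** For all $V\in\mathcal G$ and $0\le s_0<s_1$,

$$W_2^2(Z_{s_1},V)-W_2^2(Z_{s_0},V)\le\int_{s_0}^{s_1}\Big(h(Z_s)-h(V)+\frac{\Delta(s)}8\Big)\,ds .$$

**Proof:** Since $W_2(Z_s,Z_{s'})\le|\sqrt s-\sqrt{s'}|\sqrt m$, the function $s\mapsto W_2^2(Z_s,V)$ is absolutely continuous on bounded intervals. Fix $s>0$ at which it is differentiable. Take $\varphi$ and $H$ for the transport from $Z_s$ to $V$. For every $s'$,

$$W_2^2(Z_{s'},V)\le\mathbb E\|Z+\sqrt{s'}\,Y-\nabla\varphi(Z_s)\|_2^2,$$

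with equality at $s'=s$. Therefore

$$\frac d{ds}W_2^2(Z_s,V)\le m-\frac1{\sqrt s}\,\mathbb E\langle Y,\nabla\varphi(Z_s)\rangle.\tag{2}$$

If $\psi$ is convex on $\mathbb R$ and $g$ is standard normal with density $\phi$, then

$$\mathbb E\,g\psi'(g)=\int\phi\,d\psi'\ge\mathbb E\,\psi''(g),$$

because the measure $d\psi'$ dominates its absolutely continuous part. Given $T$, write $Y=\sum_{a=1}^mg_ac_a$, where the $g_a$ are independent standard normals and the $c_a$ are the columns of $C_T^{1/2}$. Apply the preceding inequality to $\varphi(Z_s)$ as a function of $g_a$, with the other variables fixed. Since $Z_s$ has a density, the first two derivatives are almost surely $\sqrt s\,\langle c_a,\nabla\varphi(Z_s)\rangle$ and $s\,c_a^TH(Z_s)c_a$. Summing over $a$ gives

$$\frac1{\sqrt s}\,\mathbb E\langle Y,\nabla\varphi(Z_s)\rangle\ge\mathbb E\operatorname{tr}\big(C_TH(Z_s)\big)=\mathbb E\operatorname{tr}\big(\tau H(Z_s)\big),\qquad\tau=\mathbb E[C_T\mid Z_s].$$

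The left side is finite by Cauchy–Schwarz.

The inequality $t\ge1+\log t$, applied to the eigenvalues of $\tau^{1/2}H\tau^{1/2}$, gives

$$\operatorname{tr}(\tau H)\ge m+\log\det\tau+\log\det H .$$

The change of variables formula gives $\mathbb E\log\det H(Z_s)=h(V)-h(Z_s)$. Thus (2) implies

$$\frac d{ds}W_2^2(Z_s,V)\le h(Z_s)-h(V)-\mathbb E\log\det\tau .$$

By symmetry, $\tau=N+\mathbb E[B_{J_1}B_{J_1}^T\mid Z_s]$. Lemma 2(c) and the independence of $J_1,\dots,J_q$ now give

$$-\mathbb E\log\det\tau\le r\,I(J_1;Z_s)\le\frac rq\,I(T;Z_s)\le\frac{\Delta(s)}8 .$$

The last step uses $h(Z_s\mid T)\ge h(Z_s\mid T,Y)=h(Z)$. Integrating in $s$ proves the lemma. ∎

The roughness of $Z$ at scale $t>0$ is measured by the entropy that a small displacement can gain:

$$\Psi(Z,t)=\sup_{V\in\mathcal G}\Big(h(V)-h(Z)-\frac{W_2^2(Z,V)}t\Big).$$

The second idea is that the error term in Lemma 3 is itself bounded by the roughness. Each batch therefore reduces the roughness by a constant factor.

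**Lemma 4:** If $\Psi(Z,t)$ is finite, then some $s\in[0,t/5]$ satisfies $\Psi(Z_s,t/20)\le\frac12\Psi(Z,t)$.

**Proof:** Let $\Delta^*$ be the maximum of $\Delta$ on $[0,t/4]$. For $s\le t/4$, Lemma 3 with $V=Z$ gives

$$W_2^2(Z_s,Z)\le\tfrac98s\Delta^*\le\tfrac12t\Delta^*.$$

By the definition of $\Psi$, it follows that $\Delta(s)\le\Psi(Z,t)+\Delta^*/2$. Hence $\Delta^*\le2\Psi(Z,t)$.

Put $t'=t/20$ and let $s\le t/5$, so that $s+t'\le t/4$. Apply Lemma 3 on $[s,s+t']$ and discard the nonnegative term $W_2^2(Z_{s+t'},V)$. Dividing by $t'$ and taking the supremum over $V$ gives

$$\Psi(Z_s,t')\le\frac1{t'}\int_0^{t'}\big(\Delta(s+u)-\Delta(s)\big)\,du+\frac{\Delta^*}8.\tag{3}$$

For each $u\le t'$,

$$\int_0^{t/5}\big(\Delta(s+u)-\Delta(s)\big)\,ds=\int_{t/5}^{t/5+u}\Delta-\int_0^u\Delta\le u\Delta^*.$$

The first term on the right of (3) thus has average at most $(5/t)(t'/2)\Delta^*=\Delta^*/8$ over $s\in[0,t/5]$. So some $s$ has $\Psi(Z_s,t')\le\Delta^*/4\le\Psi(Z,t)/2$. ∎

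**Lemma 5:** For every integer $L\ge1$, there are random vectors $X\in\mathbb R^n$ and $\omega\in\mathbb R^m$ such that:

(a) $X$ has at most $Lq$ nonzero entries, and $\Pr[X_i\ne0]\le Lq\,\nu_i$ for every $i$;

(b) $\mathbb E\|\omega\|_2^2\le2\gamma^2m$;

(c) $Z=M^{-1/2}(AX+\omega)$ belongs to $\mathcal G$, and $\Psi(Z,20^{-L})\le2^{-L}m(w+1)/2$.

**Proof:** Start from $Z^0=\gamma M^{-1/2}G$, which is Gaussian with covariance $N$. Since $\operatorname{tr}N\le m$, every $V\in\mathcal G$ satisfies

$$h(V)\le\tfrac m2\log2\pi+\tfrac12\mathbb E\|V\|_2^2\le\tfrac m2\log2\pi+m+W_2^2(Z^0,V).$$

Also $h(Z^0)=\frac m2\log2\pi+\frac m2+\frac12\log\det N$. By Lemma 2(a), $\Psi(Z^0,1)\le m(w+1)/2$.

Apply Lemma 4 a total of $L$ times, with independent batches $Y^1,\dots,Y^L$. The result is $Z=Z^0+\sum_l\sqrt{s_l}\,Y^l$, with deterministic $s_l\le20^{1-l}/5$, and it satisfies the bound in (c). Collect the coefficients of the sampled columns in $X$, and the Gaussian noise terms in $\omega$. Then (a) holds. The covariance of $\omega$ is $\gamma^2(1+\sum_ls_l)\,\mathrm{Id}$, which gives (b). ∎

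The third idea is to finish in the Hamming metric. The discrepancy left by Lemma 5 then sits on few coordinates, and these can be placed in the head of the vector, where they contribute no error.

**Lemma 6:** Let $AA^T=n\,\mathrm{Id}$, let $1\le k\le m$, and put $R=m/k$. Suppose an integer $L\ge1$ and a real $w\ge5$ satisfy

$$4L\le k,\qquad2^L\ge512R^2w,\qquad n\ge25m\,e^{128RLw}.\tag{4}$$

Then there is a set $S\subseteq[n]$ with $|S|\ge\frac12ne^{-128RLw}$ and the following property. Let $x$ have at most $2m$ nonzero entries, all in $S$, and let $\|x\|_2\le1$. For every $i$ with $x_i=0$, there are $y,z\in\mathbb R^n$ such that

$$Ax=A(y+z),\qquad|\operatorname{supp}y|\le k,\qquad y_i=0,\qquad\|z\|_2\le e^{3L-w/2}\sqrt{m/n}.$$

**Proof:** Use Lemmas 2 and 5 with $q=\lfloor k/(4L)\rfloor$. Then $r\ge k/(64L)$, so

$$\nu_j\le e^{128RLw}/n\le1/(25m)\qquad\text{for all }j.$$

Let $S=\{j:\|B_j\|_2^2\le2m\}$. Lemma 2(a) and Markov's inequality give $\nu(S)\ge1/2$, and the bound on $|S|$ follows.

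Let $F=\operatorname{supp}x$, and let $\pi$ be the standard Gaussian measure on $\mathbb R^F$. Draw $\xi\sim\pi$ independently of $(X,\omega)$, and let $\xi\circ x$ be the vector with entries $\xi_jx_j$ on $F$ and zero elsewhere. Put

$$\theta=40^{-L/2},\qquad U=Z+\theta B(\xi\circ x).$$

Then $U\in\mathcal G$, and $W_2^2(Z,U)\le\theta^2\sum_jx_j^2\|B_j\|_2^2\le2m\theta^2$. By Lemma 5(c) and (4),

$$I(\xi;U)=h(U)-h(Z)\le2^{-L}m\Big(\frac{w+1}2+2\Big)\le2^{-L}mw\le\frac{k^2}{512m}.$$

Call an outcome *bad* if $X_i\ne0$ or $\|\omega\|_2>10\gamma\sqrt m$. By Lemma 5(a) and (b), this has probability at most $0.01+0.02$.

Let $\rho_u$ be the law of $\xi$ given $U=u$, so that $\mathbb E\,D(\rho_U\|\pi)=I(\xi;U)$. By Markov's inequality, the conditions

$$D(\rho_u\|\pi)\le\frac{k^2}{256m},\qquad\Pr[\text{bad}\mid U=u]\le0.1$$

fail with probabilities at most $0.5$ and $0.3$. Fix a value $u$ for which both hold and the conditional law is supported on $\{U=u\}$.

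By Marton's inequality, $\rho_u$ and $\pi$ can be coupled to differ in at most $k/16$ coordinates on average. Next put $\beta=1/(8R)$. A standard normal and its translate by $\beta$ are at total variation distance at most $\beta/2$. Hence $\pi$ can be coupled with itself so that the second sample exceeds the first by exactly $\beta$ in all but at most $m\beta=k/8$ coordinates on average.

Glue these couplings in the order $\rho_u,\pi,\pi,\rho_u$. Extend the two ends to triples $(X,\omega,\xi)$ and $(X',\omega',\xi')$, each having the conditional law given $U=u$. Then

$$\mathbb E\,\big|\{j\in F:\xi'_j-\xi_j\ne\beta\}\big|\le\frac k{16}+\frac k8+\frac k{16}=\frac k4 .$$

With probability at least $1-0.5-0.2>0$, this set has at most $k/2$ elements and neither triple is bad. Fix such an outcome.

Write $(\xi'-\xi)\circ x=\beta x-f$, where $f$ has at most $k/2$ nonzero entries, all in $F$. The two triples give the same value of $U$, so

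$$\beta\theta\,Ax=A(\theta f+X-X')+\omega-\omega'.$$

Set

$$y=\frac{\theta f+X-X'}{\beta\theta},\qquad z=\frac{A^T(\omega-\omega')}{n\beta\theta}.$$

Then $Ax=A(y+z)$ and $y_i=0$. The support of $y$ has size at most $k/2+2Lq\le k$. Finally,

$$\|z\|_2=\frac{\|\omega-\omega'\|_2}{\sqrt n\,\beta\theta}\le160R\cdot40^{L/2}\gamma\sqrt{m/n}.$$

By (4), $R\le2^{L/2}/50$ and $L\ge12$. Also $\gamma\le2e^{-w/2}$. The coefficient of $\sqrt{m/n}$ is therefore at most $7\cdot9^Le^{-w/2}\le e^{3L-w/2}$. ∎

**Theorem 7:** There is an absolute constant $c>0$ such that, for all $0<\epsilon\le1/2$, $k\ge1$ and $n\ge16k$,

$$m^*(n,k,\epsilon)\ge c\,k\Big(1+\frac\ell{\lambda\log\ell}\Big).$$

**Proof:** Take a solution with $m$ rows and put $R=m/k$. Lemma 1 gives $R\ge2$, so it suffices to refute the assumption

$$R<10^{-5}\,\frac\ell{\lambda\log\ell}.\tag{5}$$

This assumption implies $\ell>10^5$, $R\le\ell$ and $\lambda\le\ell$. In particular $m\le n$. Enlarge the row space to dimension $m$ if necessary, and choose a basis of it with $AA^T=n\,\mathrm{Id}$. The kernel can only shrink, so (1) still holds.

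Put

$$L=\lceil4\log_2\ell\rceil\le7\log\ell,\qquad w=6L+\lambda+2\le45\lambda .$$

The three conditions in (4) are checked in turn.

- Lemma 1 gives $m\ge\ell/2$. By (5), $k=m/R\ge5\cdot10^4\log\ell\ge4L$.
- $512R^2w\le23040\,\ell^3\le\ell^4\le2^L$.
- By (5), $128RLw\le40320\cdot10^{-5}\,\ell\le\ell/2$, while $n/m\ge e^\ell/\ell\ge25e^{\ell/2}$.

Lemma 6 supplies a set $S$ with more than $2m$ elements. The next step is the projection argument behind the classical $\Omega(\epsilon^{-2})$ bound, attributed in [2] to Gluskin and to Ganguly. Choose $2m$ indices in $S$, and let $P$ be the orthogonal projection onto the space of kernel vectors supported on them. Since $\operatorname{tr}P\ge m$, one of these indices has $P_{ii}\ge1/2$. The vector $x=e_i-Pe_i/P_{ii}$ satisfies

$$x_i=0,\qquad Ax=A_i,\qquad\|x\|_2^2=1/P_{ii}-1\le1 .$$

Take $y,z$ from Lemma 6, and put $\eta=e^{3L-w/2}=e^{-1-\lambda/2}$. Then $v=e_i-y-z$ lies in $\ker A$. Since $y_i=0$,

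$$\|v\|_\infty\ge1-\eta>1/2 .$$

The vector $e_i-y$ has at most $k+1\le2k$ nonzero entries, so

$$\|v_{tail(2k)}\|_1\le\|z\|_1\le\sqrt n\,\|z\|_2\le\eta\sqrt m .$$

But $\epsilon^2m\le\epsilon^2k\ell\le e^\lambda$. Hence $\epsilon\|v_{tail(2k)}\|_1\le1/e$, contradicting (1). ∎

### IV. Example Sketch with Fewer Rows, and Corollaries

As in [2, Theorem 5], the sketch below stacks an incoherent matrix and a sparse recovery matrix. Here the Reed–Solomon matrix of [2] is made more accurate than $\epsilon$. This allows the recovery matrix to be poorly conditioned, and therefore shorter.

**Theorem 8:** Let $b$ be a positive integer. If $0<\epsilon\le1/2$, $k\ge\epsilon^{-2}$ and $16k\le n\le k^b$, then

$$m^*(n,k,\epsilon)=O\big(b^2k(1+\ell/\lambda)\big).$$

**Proof:** Put $Q=1+\ell/\lambda$ and $\kappa=\max\{8,(\epsilon^2kQ)^{1/6}\}$. Since $\epsilon^2k\ge1$, one has $\epsilon^2kQ\ge e^\lambda/(3\lambda)$. Treating $\lambda\le24$ and $\lambda>24$ separately gives $\log\kappa\ge\lambda/12$. Also $\kappa^3\le512\,\epsilon\sqrt{kQ}$.

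Let $d=4k$ and

$$m_1=\big\lceil5d+d\log(en/d)/\log\kappa\big\rceil=O(kQ).$$

Let $\Gamma$ be an $m_1\times n$ matrix of independent centered Gaussians of variance $1/m_1$. For a unit vector $u$, the chi-squared Chernoff bounds give

$$\Pr[\|\Gamma u\|_2\le2\kappa^{-2}]\le(2\sqrt e\,\kappa^{-2})^{m_1},\qquad\Pr[\|\Gamma u\|_2\ge\kappa/2]\le(\sqrt2\,e^{-\kappa^2/16})^{m_1}.$$

Both bounds are at most $\kappa^{-m_1}$.

Following the net argument of [13], take a $\kappa^{-3}$-net of the unit sphere in each $d$-dimensional coordinate subspace. These nets have at most $(en/d)^d(3\kappa^3)^d<\kappa^{m_1}/2$ points in total. Some $\Gamma$ therefore avoids both events at every net point. Its norm on each such subspace is at most $(\kappa/2)/(1-\kappa^{-3})\le\kappa$. Approximating by a net point then gives

$$\kappa^{-2}\|u\|_2\le\|\Gamma u\|_2\le\kappa\|u\|_2\qquad\text{for all }4k\text{-sparse }u .$$

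Let $v\in\ker\Gamma$. Split it into blocks $v^0,v^1,\dots$ of $2k$ entries each, in decreasing order of magnitude. Since $\|v^j\|_2\le\|v^{j-1}\|_1/\sqrt{2k}$,

$$\|v^0\|_1\le\sqrt{2k}\,\|v^0+v^1\|_2\le\sqrt{2k}\,\kappa^3\sum_{j\ge2}\|v^j\|_2\le\kappa^3\|v_{tail(2k)}\|_1 .$$

Thus $\|v\|_1\le2\kappa^3\|v_{tail(2k)}\|_1$.

Next choose a prime $p$ between $4096\,b\sqrt{kQ}$ and twice that number. There are $p^{2b}\ge n$ polynomials of degree less than $2b$ over $\mathbb F_p$. Form a $p^2\times n$ matrix whose columns are the indicator vectors of the graphs of $n$ of them. Each column has squared norm $p$, and distinct columns have inner product less than $2b$. So every vector in its kernel satisfies $\|v\|_\infty\le(2b/p)\|v\|_1$.

Stack the two matrices. The result has $O(b^2kQ)$ rows, and its kernel vectors satisfy

$$\|v\|_\infty\le\frac{4b\kappa^3}p\|v_{tail(2k)}\|_1\le\frac\epsilon2\|v_{tail(2k)}\|_1 .$$

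Lemma 1 completes the proof. ∎

Taking $k=\lceil\epsilon^{-2}\rceil$ in Theorems 7 and 8 gives $\lambda=\Theta(\log\ell)$, and hence the following.

**Corollary 9:** Let $0<\epsilon\le1/2$, $k=\lceil\epsilon^{-2}\rceil$ and $n\ge\max\{16k,k^2\}$. Then

$$m^*=\Omega\Big(\frac{\epsilon^{-2}\log n}{(\log\log n)^2}\Big).$$

If also $n\le k^b$ for a constant $b$, then $m^*=O(\epsilon^{-2}\log n/\log\log n)$.

Lemma 6 makes no use of the point query property. It also yields an approximate Carathéodory theorem, valid in every norm, with logarithmic dependence on the accuracy.

**Corollary 10:** Let $\max\{16,m^2\}\le n\le e^m$ and $0<\delta\le1/\log n$. Any $n$ points in the unit ball of an $m$-dimensional normed space include at least $n^{3/4}/2$ points with the following property. Every point of their convex hull is within $\delta$ of a linear combination of

$$O\Big(\frac{m\log(1/\delta)\log\log n}{\log n}\Big)$$

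of the original $n$ points.

**Proof:** Put $k=\lceil10^6\,m\log(1/\delta)\log\log n/\log n\rceil$. If $k\ge m$, a basis of the span suffices. Otherwise $\log n>10^6$, and both $R=m/k$ and $\log(1/\delta)$ are at most $\log n$. Put

$$L=\lceil4\log_2\log n\rceil\le7\log\log n,\qquad w=6L+3\log(1/\delta)\le45\log(1/\delta).$$

Then $4L\le k$ because $m\ge\log n$. Also $512R^2w\le(\log n)^4\le2^L$ and $128RLw\le\frac14\log n$. Since $m\le\sqrt n$, condition (4) holds.

Use the points as columns, and normalize the matrix as in Theorem 7. Every linear relation among the new columns also holds among the original points. Let $S$ be the set from Lemma 6.

By Carathéodory's theorem, a point of the convex hull of $S$ has a coefficient vector $x$ with $\|x\|_1=1$ and at most $m+1$ nonzero entries. Keep its $k$ largest entries, and apply Lemma 6 to $\sqrt k\,x_{tail(k)}$, whose Euclidean norm is at most $1$. This gives a combination of at most $2k$ points. The coefficients of the remainder have $\ell_1$ norm at most $\delta^{3/2}\sqrt R\le\delta$. ∎

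### What is claimed is:

1. For $0<\epsilon\le1/2$ and $n\ge16k$, every linear sketch achieving error $\epsilon\|x_{tail(k)}\|_1$ on all real inputs has $\Omega(k+k\ell/(\lambda\log\ell))$ rows.
2. If in addition $k\ge\epsilon^{-2}$ and $n\le k^{O(1)}$, the bound of claim 1 is attained within a factor $O(\log\log n)$.

The sketch in claim 2 is shown only to exist, and no fast sketching or decoding time is asserted for it. The remaining factor of $\log\log n$ is not resolved here. It is the number of batches used in Lemma 5.
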